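\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}
\title{A Dichotomy for the Non-metric Data Placement Problem using Network Flows and Hidden Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which access costs allow a constant-factor approximation for the data placement problem. In our model, resources have unit size, demands and placement costs are arbitrary, and a site may host several caches, each with its own placement costs. To every access cost matrix we attach a number $\kappa\in[1,\infty]$ that can be read off its $3\times 2$ submatrices. We give a polynomial-time $\kappa^3$-approximation algorithm that uses neither symmetry nor a triangle inequality. Conversely, for every fixed matrix with $\kappa>1$, it is NP-hard to approximate the problem within $1+\epsilon(\kappa-1)$, where $\epsilon>0$ is an absolute constant. The integrality gap of the natural linear program, and the best approximation factor of a randomized price equilibrium, both lie between $1+(\kappa-1)/4$ and $\kappa^3$. Finally, we show that $\kappa$ is bounded exactly when sites and clients can be placed in a metric space so that tripling a client's distance raises its cost by a bounded factor. Hence, unless $\mathrm{P}=\mathrm{NP}$, a family of access costs admits a constant-factor approximation if and only if it has such a hidden metric.
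\end{abstract}

\begin{IEEEkeywords}
Data placement; non-metric costs; approximation algorithms; hardness of approximation; auctions; metrization.
\end{IEEEkeywords}

\section{Introduction}

In the data placement problem, caches of limited size store copies of resources, and each client fetches each resource from the cheapest cache that has it. The objective is the total cost of storing and fetching. When access costs form a metric, constant-factor algorithms have been known since 2001 \cite{BR}. However, delays, tariffs, and transmission energies need not be symmetric or satisfy the triangle inequality. For this reason, Etesami \cite{E22} studied the problem with arbitrary access costs. That work proves logarithmic hardness and then looks for distributed methods that still do well on most instances. It proposes Glauber dynamics, which are shown to mix rapidly when the updates are very noisy, and an auction, whose stated guarantee depends on the revenue raised on the instance.

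This leaves a basic question. An operator knows the access costs of its network, while demands and placement costs keep changing. For which networks can a good placement always be found efficiently, and supported by prices?

We answer this question for every cost matrix, up to a constant in the exponent of the approximation ratio. The answer depends on one local pattern. Suppose that one client is well served by either of the sites $a$ and $b$, and another by either of $a'$ and $b$. The \emph{engulfing constant} $\kappa$ is the smallest factor such that, in every such situation, one of $a$ and $a'$ serves both clients within that factor (Definition~\ref{def:kappa}). For unit-size resources we prove the following.

\begin{enumerate}
\item There is a polynomial-time $\kappa^3$-approximation algorithm (Theorem~\ref{thm:approx}). It can be run as a randomized tie-breaking rule for the auction of \cite{E22}, and it then gives a $\kappa^3$-approximate price equilibrium in expectation (Theorem~\ref{thm:auction}).
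\item For \emph{every} fixed matrix with $\kappa>1$, approximation within $1+\epsilon(\kappa-1)$ is NP-hard (Theorem~\ref{thm:hard}). The integrality gap and the best equilibrium factor are at least $1+(\kappa-1)/4$ (Theorem~\ref{thm:gap}). These bounds use placement costs, together with either several caches per site or disjoint copies of the network. In the hardness result, the number of resources is part of the input.
\item If $\kappa$ is finite, then sites and clients can be placed in a metric space in which tripling a client's distance raises its cost by a factor of at most $\kappa^6$. No metric achieves a factor below $\kappa$ (Theorem~\ref{thm:metric}).
\end{enumerate}

Since $1+\epsilon(\kappa-1)\ge\kappa^{\epsilon}$, the best polynomial-time ratio is $\kappa^{\Theta(1)}$ over the whole range of $\kappa$, unless $\mathrm{P}=\mathrm{NP}$. In particular, a weak form of the metric assumption is necessary as well as sufficient for a constant factor (Theorem~\ref{thm:dichotomy}).

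\subsection{Related Work}

For metric costs, the ratio $20.5$ of \cite{BR} was lowered to $10$ in \cite{BRS} and, through the matroid median problem, to $8$ in \cite{Swamy}. Iterative rounding gives $7.081$ without placement costs \cite{KLS}, and Etesami \cite{E26} recently obtained $1+2e$ with them. A metric has $\kappa\le3$, so our bound does not improve these constants. Hierarchical networks can be solved exactly by minimum-cost flow \cite{KPR}, which falls under our case $\kappa=1$.

Less is known beyond metrics. The problem is tractable for a constant number of servers \cite{Angel}, and Chen et al.\ \cite{CLLW} observed that matroid median algorithms tolerate a relaxed triangle inequality. The hardness result of \cite{E22} concerns worst-case matrices. We know of no earlier condition on the access costs that is necessary for a constant factor. Classifications in a similar spirit exist for the minimum $0$-extension problem \cite{Hirai} and, in part, for constant-factor approximation of valued constraint satisfaction \cite{DKM}. For exact price equilibria, the corresponding boundary is the gross substitutes condition \cite{GS}.

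We use several earlier ideas. Selecting balls greedily by fractional mass, and linking the selected balls in a flow network, appears in Bajpai et al.\ \cite{BCCN} and, for data placement, in \cite{E26}. Both works group balls by radius and sum a geometric series along a flow path. This needs a given metric. In our setting the radii of different clients are not comparable, and we use a selection rule based on containment alone. A gadget that is served by ``the middle point or both ends'' was used in \cite{CLLW} for matroid center on a line. We show that such a gadget can be built inside every matrix with $\kappa>1$. The word ``engulfing'' comes from the analysis of the Monge--Amp\`ere equation, where quasi-metrics are built from engulfing families whose radii share a common scale \cite{AFT}. Our metrization has to construct that scale first, and it then applies Frink's lemma \cite{Frink,Schroeder}.

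\subsection{Notations}

We write $[n]=\{1,\ldots,n\}$ and $(t)^+=\max\{t,0\}$. For a vector $y$ and a set $B$ of its coordinates, $y(B)=\sum_{i\in B}y_i$. The symbol $\subsetneq$ denotes strict inclusion. All input numbers are nonnegative rationals. Three published results that we use are stated in Appendix~I.

\section{Problem Formulation and Preliminary Results}

An \emph{access cost matrix} is a nonnegative matrix $c=(c_{aj})$ whose rows are indexed by a finite nonempty set $S$ of sites and whose columns are indexed by a finite nonempty set $J$ of clients. The model of \cite{E22} is the case in which $S=J$ and $c$ is symmetric.

An instance of the problem $\DP(c)$ has $n$ unit caches, each located at a site, and $k\le n$ unit-size resources. A site may host any number of caches, and we write $c_{ij}$ for the cost between the site of cache $i$ and client $j$. Client $j$ has demand $w_j^\ell$ for resource $\ell$, and storing $\ell$ in cache $i$ costs $f_i^\ell$. A larger cache is represented by several unit caches at one site, as in \cite[Lemma 1]{E22}.

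A \emph{placement} $X=(X^1,\ldots,X^k)$ consists of pairwise disjoint nonempty sets of caches. Put $d(j,Y)=\min_{i\in Y}c_{ij}$, with $d(j,\emptyset)=\infty$. The cost of $X$ is
\[
\Phi(X)=\sum_\ell\big(f^\ell(X^\ell)+C_\ell(X^\ell)\big),\qquad\text{where } C_\ell(Y)=\sum_j w_j^\ell\, d(j,Y),
\]
and $\OPT$ is the least cost of a placement. The natural relaxation is
\begin{equation}\label{eq:lp}
\begin{aligned}
\LP=\min\ &\sum_{i,\ell}f_i^\ell y_i^\ell+\sum_{i,j,\ell}w_j^\ell c_{ij}x_{ij}^\ell\\
\text{s.t. }\ &0\le x_{ij}^\ell\le y_i^\ell\ \ \forall i,j,\ell,\qquad \sum_i x_{ij}^\ell\ge1\ \ \forall j,\ell,\qquad \sum_\ell y_i^\ell\le1\ \ \forall i.
\end{aligned}
\end{equation}
As in the integer program of \cite{E22}, every resource must be stored somewhere, even if its demand is zero. We let $\gap(c)$ be the infimum of the numbers $\gamma\ge1$ such that $\OPT\le\gamma\,\LP$ on all instances of $\DP(c)$.

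\begin{definition}\label{def:kappa}
The \emph{engulfing constant} $\kappa(c)$ is the least $\kappa\ge1$ such that, for all clients $j,j'$ and all sites $a,b,a'$,
\begin{equation}\label{eq:kappa}
c_{a'j}\le\kappa\max\{c_{aj},c_{bj}\}\qquad\text{or}\qquad c_{aj'}\le\kappa\max\{c_{a'j'},c_{bj'}\}.
\end{equation}
If there is no such $\kappa$, then $\kappa(c)=\infty$.
\end{definition}

A finite $\kappa(c)$ is $1$ or a ratio of two entries of $c$, and it can be computed by enumeration. Repeating or deleting rows does not increase it. Hence \eqref{eq:kappa} also holds for the caches of any instance.

The \emph{ball} of client $j$ with radius $r\ge0$ is $B_j(r)=\{a:c_{aj}\le r\}$. It is a set of sites or of caches, according to context. Each ball carries its label $(j,r)$, and for $B=B_j(r)$ we write $\lambda B=B_j(\lambda r)$. Inclusions and intersections refer to the underlying sets.

\begin{lemma}\label{lem:engulf}
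A number $\kappa\ge1$ satisfies \eqref{eq:kappa} for all $j,j',a,b,a'$ if and only if every two intersecting balls $B,B'$ satisfy $B'\subseteq\kappa B$ or $B\subseteq\kappa B'$.
\end{lemma}
\begin{proof}
Suppose that $B=B_j(r)$ and $B'=B_{j'}(r')$ intersect and that both inclusions fail. Choose $b\in B\cap B'$, $a\in B\setminus\kappa B'$, and $a'\in B'\setminus\kappa B$. Then $c_{a'j}>\kappa r\ge\kappa\max\{c_{aj},c_{bj}\}$, and the second inequality of \eqref{eq:kappa} fails in the same way. For the converse, apply the inclusion property with $r=\max\{c_{aj},c_{bj}\}$ and $r'=\max\{c_{a'j'},c_{bj'}\}$.
\end{proof}

Thus $\kappa(c)=1$ exactly when the balls form a laminar family, that is, when any two are nested or disjoint. A small engulfing constant does not imply any triangle inequality for $c$ itself. For example, two clients with cost vectors $(0,0)$ and $(0,1)$ give $\kappa=1$, although a path of three zero-cost links joins a pair of cost $1$.

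\section{A Flow-Based Rounding for Arbitrary Access Costs}\label{sec:round}

In this section and the next, $\kappa=\kappa(c)$ is finite. We fix a feasible solution $(x,y)$ of \eqref{eq:lp} and round it.

\subsection{Selecting the Leaders}

Each resource $\ell$ performs the following step on its own. Its \emph{candidates} are the balls $B_j(r)$ with $j\in J$ and $r\in\{c_{ij}:i\in[n]\}$. The \emph{mass} of a candidate $B$ is $z^\ell(B)=\min\{1,y^\ell(B)\}$. The candidates are scanned in order of nonincreasing mass. When candidate $A$ is reached:
\begin{itemize}
\item if some leader $B$ selected so far satisfies $B\subseteq\kappa^2A$, then one such $B$ is named the leader of $A$;
\item otherwise, $A$ is selected as a new leader, and it is its own leader.
\end{itemize}
Two properties are immediate:
\begin{align}
&\text{if $B$ is the leader of $A$, then } B\subseteq\kappa^2A \text{ and } z^\ell(B)\ge z^\ell(A);\label{eq:P1}\\
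&\text{if leader $B'$ was selected before leader $B$, then } B'\not\subseteq\kappa^2B.\label{eq:P2}
\end{align}
Leaders may overlap. For two leaders of the same resource, we write $B\to B'$ if they intersect and $B'$ was selected before $B$. The key fact is that a chain of such steps cannot move far, whatever its length.

\begin{lemma}\label{lem:chain}
If $B_1\to B_2\to\cdots\to B_m$ and $B_m$ is the leader of $A$, then $B_1\subseteq\kappa^3A$.
\end{lemma}
\begin{proof}
For $m=1$ this follows from \eqref{eq:P1}, so let $m\ge2$. For $s<m$, the balls $\kappa B_s$ and $B_{s+1}$ intersect. By Lemma~\ref{lem:engulf}, either $B_{s+1}\subseteq\kappa^2B_s$ or $\kappa B_s\subseteq\kappa B_{s+1}$. The first option contradicts \eqref{eq:P2}. Therefore
\[
B_1\subseteq\kappa B_1\subseteq\kappa B_2\subseteq\cdots\subseteq\kappa B_{m-1}.
\]
The balls $\kappa B_{m-1}$ and $\kappa^2A$ also intersect, since both contain $B_{m-1}\cap B_m$. By Lemma~\ref{lem:engulf}, either $\kappa^2A\subseteq\kappa^2B_{m-1}$ or $\kappa B_{m-1}\subseteq\kappa^3A$. The first option and \eqref{eq:P1} give $B_m\subseteq\kappa^2B_{m-1}$, which again contradicts \eqref{eq:P2}. The second option proves the lemma.
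\end{proof}

\subsection{Performance Guarantee of the Rounding}

The rounding controls the whole distribution of every client's access cost.

\begin{theorem}\label{thm:round}
Let $\kappa=\kappa(c)<\infty$ and let $(x,y)$ be feasible for \eqref{eq:lp}. In polynomial time one can list a probability distribution over placements $X$ such that, for all $i,j,\ell$ and all $r\ge0$,
\begin{equation}\label{eq:tail}
\mathbb P\{i\in X^\ell\}=y_i^\ell,\qquad \mathbb P\{d(j,X^\ell)>\kappa^3r\}\le\big(1-y^\ell(B_j(r))\big)^+.
\end{equation}
Consequently, $\mathbb E[d(j,X^\ell)]\le\kappa^3\sum_ic_{ij}x_{ij}^\ell$.
\end{theorem}
\begin{proof}
{\bf I) The network.} There are a source, a sink, a node $i$ for every cache, and a node $(i,\ell)$ for every cache and resource. Every leader $B$ of every resource $\ell$ has its own two nodes $B^{\rm in}$ and $B^{\rm out}$, joined by a \emph{leader arc} from $B^{\rm in}$ to $B^{\rm out}$. The other arcs go
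\begin{itemize}
\item from the source to each $i$, and from $i$ to each $(i,\ell)$;
\item from $(i,\ell)$ to $B^{\rm in}$, whenever $B$ is a leader of $\ell$ that contains $i$;
\item from $B^{\rm out}$ to $(B')^{\rm in}$, whenever $B\to B'$;
\item from each $(i,\ell)$ and each $B^{\rm out}$ to the sink.
\end{itemize}
All capacities are $1$. The network is acyclic and has polynomial size.

{\bf II) A fractional flow.} For each leader $B$ of $\ell$, choose numbers $\theta_{iB}\in[0,y_i^\ell]$, $i\in B$, that sum to $z^\ell(B)$. For each $i$, $\ell$, and $\theta\in(0,y_i^\ell]$, consider the following path. It goes from the source through $i$ and $(i,\ell)$, then through all leaders $B\ni i$ of $\ell$ with $\theta_{iB}\ge\theta$, from the last selected to the first selected, and then to the sink. Consecutive leaders share the cache $i$, so the required arcs exist.

Integrate these paths over $\theta$ and sum over $i$ and $\ell$. The resulting flow has value $y_i^\ell$ on the arc into $(i,\ell)$, value $\sum_\ell y_i^\ell$ on the arc into $i$, and value $\sum_{i\in B}\theta_{iB}=z^\ell(B)$ on the leader arc of $B$. These values are at most $1$, and the flow on any other arc is bounded by one of them. The flow is therefore feasible.

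{\bf III) Rounding.} By Lemma~\ref{lem:flow}, this flow is the expectation of a random $0$--$1$ flow whose distribution can be listed in polynomial time. Let $X^\ell$ be the set of caches $i$ for which the arc into $(i,\ell)$ carries flow. Then $\mathbb P\{i\in X^\ell\}=y_i^\ell$. The sets $X^\ell$ are disjoint because at most one unit enters node $i$.

{\bf IV) Access costs.} Fix $j,\ell,r$. If $B_j(r)$ is empty, the inequality in \eqref{eq:tail} is trivial. Otherwise, lowering $r$ to the largest value $c_{ij}\le r$ keeps the same set of caches and strengthens the claim. We may thus assume that $A=B_j(r)$ is a candidate. Let $B$ be its leader.

The leader arc of $B$ carries flow with probability $z^\ell(B)\ge z^\ell(A)$. When it does, tracing the flow backward gives a chain $B_1\to\cdots\to B_m=B$ and a cache $i\in X^\ell\cap B_1$. By Lemma~\ref{lem:chain}, $c_{ij}\le\kappa^3r$. This proves \eqref{eq:tail}.

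For $r=\max_ic_{ij}$ the bound in \eqref{eq:tail} is zero, so $X^\ell$ is nonempty in every outcome and $X$ is a placement. Finally, the constraints of \eqref{eq:lp} give $(1-y^\ell(B_j(r)))^+\le\sum_{i:c_{ij}>r}x_{ij}^\ell$. Hence
\[
\mathbb E[d(j,X^\ell)]=\kappa^3\int_0^\infty\mathbb P\{d(j,X^\ell)>\kappa^3r\}\,dr\le\kappa^3\int_0^\infty\sum_{i:c_{ij}>r}x_{ij}^\ell\,dr=\kappa^3\sum_ic_{ij}x_{ij}^\ell.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:approx}
There is a deterministic polynomial-time algorithm that, given a matrix $c$ with $\kappa=\kappa(c)<\infty$ and an instance of $\DP(c)$, returns a placement $X$ with
\[
\Phi(X)\le\sum_{i,\ell}f_i^\ell y_i^\ell+\kappa^3\sum_{i,j,\ell}w_j^\ell c_{ij}x_{ij}^\ell\le\kappa^3\,\LP,
\]
where $(x,y)$ is an optimal solution of \eqref{eq:lp}. In particular, $\gap(c)\le\kappa^3$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:round} to $(x,y)$. The middle expression bounds $\mathbb E[\Phi(X)]$, so it also bounds the cost of the cheapest listed placement.
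\end{proof}

\section{An Auction with a Guarantee Independent of the Demands}

In the auction of \cite{E22}, resources charge their clients and use the proceeds to bid for caches. The charges $\beta_j^\ell$ and the cache prices $\alpha_i$ form an optimal solution of the dual of \eqref{eq:lp}:
\begin{equation}\label{eq:dual}
\begin{aligned}
\max\ &\sum_{j,\ell}\beta_j^\ell-\sum_i\alpha_i\\
\text{s.t. }\ &\beta_j^\ell-u_{ij}^\ell\le w_j^\ell c_{ij}\ \ \forall i,j,\ell,\qquad\sum_ju_{ij}^\ell-f_i^\ell\le\alpha_i\ \ \forall i,\ell,\qquad\alpha,\beta,u\ge0.
\end{aligned}
\end{equation}
We may take $u_{ij}^\ell=(\beta_j^\ell-w_j^\ell c_{ij})^+$. The \emph{bid} of resource $\ell$ for cache $i$ is $\sum_ju_{ij}^\ell-f_i^\ell$. In \cite{E22}, ties between highest bids are broken arbitrarily. However, every cache that the relaxation splits between resources produces a tie, so the tie-breaking rule has to do the work of rounding. We use Theorem~\ref{thm:round} as that rule.

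\begin{definition}\label{def:eq}
For $\gamma\ge1$, a \emph{$\gamma$-equilibrium} consists of prices $\alpha_i\ge0$ and a random placement $X$ with two properties. First, every cache of positive price is occupied in every outcome. Second, for every resource $\ell$ and every nonempty set $Y$ of caches,
\begin{equation}\label{eq:eq}
\mathbb E\Big[f^\ell(X^\ell)+\alpha(X^\ell)+\tfrac1\gamma C_\ell(X^\ell)\Big]\le f^\ell(Y)+\alpha(Y)+C_\ell(Y).
\end{equation}
\end{definition}

In a $\gamma$-equilibrium the market always clears, and no resource can reduce its expected total expense by more than a factor $\gamma$ by buying other caches.

\begin{theorem}\label{thm:auction}
Let $\kappa=\kappa(c)<\infty$, let $(x,y)$ and $(\alpha,\beta,u)$ be optimal for \eqref{eq:lp} and \eqref{eq:dual}, and let $X$ be the random placement of Theorem~\ref{thm:round}. In every outcome, each occupied cache goes to a highest bidder, at a price equal to its bid. Moreover, $(\alpha,X)$ is a $\kappa^3$-equilibrium.
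\end{theorem}
\begin{proof}
If $i\in X^\ell$ in some outcome, then $y_i^\ell>0$. By complementary slackness, the bid of $\ell$ equals $\alpha_i$, and by dual feasibility no bid is larger. If $\alpha_i>0$, then $\sum_\ell y_i^\ell=1$, so cache $i$ is always occupied.

By Theorem~\ref{thm:round}, the left side of \eqref{eq:eq} with $\gamma=\kappa^3$ is at most
\[
\sum_i(f_i^\ell+\alpha_i)y_i^\ell+\sum_{i,j}w_j^\ell c_{ij}x_{ij}^\ell=\sum_{i,j}\big(u_{ij}^\ell+w_j^\ell c_{ij}\big)x_{ij}^\ell=\sum_j\beta_j^\ell,
\]
where both equalities use complementary slackness. By dual feasibility, the right side of \eqref{eq:eq} is at least $\sum_j\big(\sum_{i\in Y}u_{ij}^\ell+w_j^\ell d(j,Y)\big)$. Keeping only the cache of $Y$ that is cheapest for $j$ shows that this is at least $\sum_j\beta_j^\ell$.
\end{proof}

\begin{remark}
Like the auction of \cite{E22}, this one starts from an optimal solution of the relaxation. After that, each resource selects its leaders from $c$ and its own vector $y^\ell$, and the resources interact only at the cache nodes of one flow network. We make no claim about the number of communication rounds.
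\end{remark}

\section{Lower Bounds for Every Access Cost Matrix}

We now show that no matrix with a large engulfing constant is easy. We call a cache \emph{forbidden} for a resource if the corresponding placement cost is at least the lower bound being proved. Placements that use a forbidden cache then satisfy that bound automatically. A \emph{blocker} on a set $Z$ of caches is a resource with zero demand that has placement cost $0$ on $Z$ and is forbidden elsewhere. It must occupy a cache of $Z$.

\subsection{A Three-Cache Gadget}

\begin{lemma}\label{lem:gadget}
Let $\lambda$ be a rational number with $1<\lambda\le\kappa(c)$. There are distinct sites $a,b,a'$, a number $T\in[0,2]$, and demands and placement costs for one resource with the following property. Put one cache at each of these sites, and store the resource in a nonempty set $Y\subseteq\{a,b,a'\}$.
\begin{itemize}
\item If $b\in Y$ or $\{a,a'\}\subseteq Y$, then its placement and access costs add up to exactly $T$.
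\item If $Y=\{a\}$ or $Y=\{a'\}$, then they add up to at least $T+\lambda-1$.
\end{itemize}
If $\kappa(c)=\infty$, one can take $T=0$.
\end{lemma}
\begin{proof}
Every value in $[1,\kappa(c))$ violates \eqref{eq:kappa} for some tuple $(j,j',a,b,a')$. There are finitely many tuples, and a violation persists when the value is lowered. Hence one tuple is violated by all of these values. The violation at $1$ shows that $a,b,a'$ are distinct, that $j\ne j'$, and that $c_{a'j}$ and $c_{aj'}$ are positive. Give demands $w_j=\lambda/c_{a'j}$ and $w_{j'}=\lambda/c_{aj'}$ to these two clients and zero to all others. The weighted access costs are
\[
\begin{array}{c|ccc}
 & a&b&a'\\\hline
j& p&q&\lambda\\
j'&\lambda&q'&p'
\end{array}
\qquad\text{with } p,q,p',q'\in[0,1].
\]
If $\kappa(c)=\infty$, then $p=q=p'=q'=0$. Define
\[
f_a=(q-p)^+,\qquad f_{a'}=(q'-p')^+,\qquad f_b=(p-q)^++(p'-q')^+,
\]
and $T=\max\{p,q\}+\max\{p',q'\}$.

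Charge client $j$ its access cost, plus $(q-p)^+$ if $a\in Y$, plus $(p-q)^+$ if $b\in Y$. Charge $j'$ symmetrically. The two charges add up to the total cost. When $Y\cap\{a,b\}$ is $\{a\}$, $\{b\}$, or $\{a,b\}$, the charge of $j$ is, respectively,
\[
p+(q-p)^+,\qquad q+(p-q)^+,\qquad\min\{p,q\}+|p-q|.
\]
Each of these equals $\max\{p,q\}$. When $Y=\{a'\}$, the charge of $j$ is $\lambda\ge\max\{p,q\}+\lambda-1$. The same computation applies to $j'$.
\end{proof}

A \emph{gadget} consists of three new caches at $a,b,a'$ and a new resource as in Lemma~\ref{lem:gadget}, for which all other caches are forbidden. In a placement that avoids forbidden caches, we call the gadget \emph{good} in the first case of the lemma and \emph{bad} in the second.

\subsection{Hardness of Approximation}

\begin{theorem}\label{thm:hard}
There is an absolute constant $\epsilon\in(0,1)$ such that the following holds for every fixed matrix $c$. If $1<\kappa(c)<\infty$, then it is NP-hard to approximate $\DP(c)$ within $1+\epsilon(\kappa(c)-1)$. If $\kappa(c)=\infty$, then it is NP-hard to decide whether an instance of $\DP(c)$ has $\OPT=0$.
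\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:gadget} with $\lambda=\kappa(c)$ in the first case, and with $\lambda=2$ and $T=0$ in the second. Take a formula with $N$ variables as in Lemma~\ref{lem:sat}, and let $\delta$ be the constant of that lemma.

Following \cite{Tovey}, replace the five occurrences of each variable $v$ by new variables $v_1,\ldots,v_5$, and add the clauses $\neg v_t\vee v_{t+1}$, with indices modulo $5$. There are $m=5N$ new variables. Each occurs twice with one sign and once with the other.

Create one gadget for each new variable. Its caches $a$ and $a'$ represent the two occurrences of equal sign, and its cache $b$ represents the third occurrence. For each clause of the new formula, create a blocker on the caches that represent its literals.

Suppose that the original formula is satisfiable, and give each $v_t$ the value of $v$. Let each gadget resource occupy the caches of the false occurrences of its variable. This set is $\{b\}$ or $\{a,a'\}$. Let each blocker occupy the cache of one true literal of its clause. The result is a placement of cost $mT$.

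Suppose instead that every assignment violates at least a $\delta$ fraction of the original clauses. We claim that
\begin{equation}\label{eq:no}
\OPT\ge mT+\frac{\delta}{15}\,m(\lambda-1).
\end{equation}
Consider a placement that avoids forbidden caches and has $s$ bad gadgets. In a good gadget, the resource holds $b$ or holds both $a$ and $a'$. We can therefore assign its variable so that the resource holds the caches of all false occurrences. A blocker that sits in a good gadget then sits on a true literal.

Call an original variable \emph{clean} if its five gadgets are good. The five added clauses of a clean variable are satisfied, so its five copies have a common value. Give each clean variable this value, and assign the others arbitrarily. Every original clause on clean variables is satisfied. At most $s$ variables are not clean, so at most $5s$ original clauses are violated. Hence $5s\ge\delta\cdot5N/3$, that is, $s\ge\delta m/15$. Lemma~\ref{lem:gadget} now gives \eqref{eq:no}.

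If $T=0$, the two cases are $\OPT=0$ and $\OPT>0$. In general, let $\epsilon=\delta/31$. Since $T\le2$, a $(1+\epsilon(\lambda-1))$-approximation returns a cost of at most $mT+2\epsilon m(\lambda-1)$ in the satisfiable case. This is smaller than the right side of \eqref{eq:no}, so the algorithm distinguishes the two cases.
\end{proof}

\subsection{Integrality Gaps and Nonexistence of Equilibria}

The next two results need no complexity assumption.

\begin{theorem}\label{thm:gap}
For every matrix $c$ and every rational $\lambda$ with $1<\lambda\le\kappa(c)$, there is an instance of $\DP(c)$ with six caches and five resources such that, for every $1\le\gamma<1+(\lambda-1)/4$, we have $\OPT>\gamma\,\LP$ and no $\gamma$-equilibrium exists. In particular, $\gap(c)\ge1+(\kappa(c)-1)/4$.
\end{theorem}
\begin{proof}
Take two gadgets, with caches $a_1,b_1,a_1'$ and $a_2,b_2,a_2'$, and blockers on $\{a_1,a_1'\}$, $\{a_2,a_2'\}$, and $\{b_1,b_2\}$. In a placement that avoids forbidden caches, some gadget loses its middle cache and one of its other caches to the blockers. That gadget is bad. Since $T\le2$,
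\begin{equation}\label{eq:six}
\OPT\ge2T+\lambda-1>2T\gamma.
\end{equation}

Associate two sets with each resource: $\{b_t\}$ and $\{a_t,a_t'\}$ with gadget $t$, and the two allowed singletons with each blocker. Every cache lies in exactly two of these ten sets. Giving each set weight $1/2$ yields a feasible solution of \eqref{eq:lp} of cost $2T$. Hence $\OPT>\gamma\,\LP$.

Suppose that $(\alpha,X)$ is a $\gamma$-equilibrium. Average \eqref{eq:eq} over the two sets of each resource, and sum over the resources. The prices contribute $\sum_i\alpha_i$ to both sides. After canceling them we get $\mathbb E[\Phi(X)]/\gamma\le2T$, which contradicts \eqref{eq:six}.
\end{proof}

\begin{remark}\label{rem:copies}
Collocated caches in these constructions have different placement costs, so there is no conflict with the algorithm of \cite{Angel} for a constant number of servers. Collocation can also be avoided. Form the block matrix with $m$ copies of $c$ on the diagonal and with all other entries equal to $\max_{a,j}c_{aj}$. Each of its balls lies in one block or contains all sites, so by Lemma~\ref{lem:engulf} its engulfing constant is $\kappa(c)$. It is symmetric if $c$ is. If each gadget is put in its own block, Theorems~\ref{thm:hard} and~\ref{thm:gap} give the same bounds for these matrices with exactly one cache per site, all unused caches being forbidden.
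\end{remark}

Our upper and lower bounds differ by a polynomial in $\kappa$. For the integrality gap, some polynomial difference is unavoidable.

\begin{proposition}\label{prop:exp}
For every rational $K>1$, there are matrices $c$ and $c'$ with $\kappa(c)=\kappa(c')=K$, $\gap(c)\le K$, and $\gap(c')\ge K^2/9$.
\end{proposition}
\begin{proof}
Let $c$ have two clients with cost vectors $(1,1,K)$ and $(K,1,1)$. Then $\kappa(c)=K$. The vector $y$ of any feasible solution lies in the polytope $\{y\ge0:\sum_\ell y_i^\ell\le1,\ \sum_iy_i^\ell\ge1\}$, which is integral because its constraint matrix is that of a bipartite graph. Hence some placement has placement cost at most that of $y$. All entries of $c$ lie in $[1,K]$, so its access cost is at most $K$ times the fractional access cost.

Let $c'$ have sites $b,a_0,a_1,a_2$ and clients $t=0,1,2$, with indices modulo $3$. Client $t$ pays $1$ at $b$ and at $a_t$, pays $K$ at $a_{t+1}$, and pays $K^2$ at $a_{t+2}$. If a ball $B$ has radius at least $K$, then $KB$ contains all sites. Any other nonempty ball $B$ of client $t$ equals $\{b,a_t\}$, and $KB$ contains $\{b,a_{t+1}\}$. Of any two distinct clients, one follows the other modulo $3$, so Lemma~\ref{lem:engulf} gives $\kappa(c')\le K$. The tuple $(0,1,a_0,b,a_1)$ shows equality.

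Take three groups of four caches, each group having one cache per site. Each group has its own resource, with unit demand at every client, which has placement cost $0$ in the group and is forbidden elsewhere. Each group also has two blockers on its caches $a_0,a_1,a_2$. One more blocker is on the three caches at $b$.

Fractionally, give each blocker $1/3$ of each of its caches, and give each group's resource $2/3$ of $b$ and $1/3$ of each $a_t$. This shows $\LP\le9$. In a placement that avoids forbidden caches, some group loses $b$ and two of the $a_t$ to blockers. Its resource then pays $1+K+K^2$.
\end{proof}

\section{A Hidden Metric and the Dichotomy}

It remains to describe the matrices whose engulfing constant is small.

\begin{definition}\label{def:control}
For $L\ge1$, a matrix $c$ is \emph{$L$-controlled by a metric} if its sites and clients can be mapped to points of a metric space, with distance $\rho$, so that for every client $j$ and all sites $a,b$,
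\begin{equation}\label{eq:control}
\rho(j,a)\le3\rho(j,b)\quad\Longrightarrow\quad c_{aj}\le L\,c_{bj}.
\end{equation}
\end{definition}

For example, this holds if $c_{aj}=\phi_j(\rho(j,a))$, where each $\phi_j$ is nondecreasing and $\phi_j(3t)\le L\phi_j(t)$. Metrics have $L=3$, and their $p$-th powers have $L=3^p$. Different clients may use different exponents, fixed fees, or caps. The next theorem shows that every matrix of finite engulfing constant satisfies \eqref{eq:control} for some metric, even though Definition~\ref{def:kappa} mentions none.

\begin{theorem}\label{thm:metric}
If $c$ is $L$-controlled by a metric, then $\kappa(c)\le L$. Conversely, if $\kappa=\kappa(c)<\infty$, then $c$ is $\kappa^6$-controlled by a metric.
\end{theorem}
\begin{proof}
For the first claim, fix $j,j',a,b,a'$. Put $R=\max\{\rho(j,a),\rho(j,b)\}$ and $R'=\max\{\rho(j',a'),\rho(j',b)\}$. By symmetry, assume $R'\le R$. Then $\rho(j,a')\le\rho(j,b)+\rho(b,j')+\rho(j',a')\le3R$, and \eqref{eq:control} gives $c_{a'j}\le L\max\{c_{aj},c_{bj}\}$.

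For the converse, we measure how small a set of sites is by the number of dilations that fit above it.

{\bf I) Depth.} A \emph{tower} over a nonempty set $Z\subseteq S$ is a nonempty sequence $(B_1,t_1),\ldots,(B_m,t_m)$ of balls $B_s$ and integers $t_s\in\{0,\ldots,5\}$ such that
\[
Z\subseteq B_1,\qquad\kappa^{t_s}B_s\subsetneq B_{s+1}\quad(1\le s<m).
\]
Its \emph{height} is $\sum_st_s$. The sets $B_s$ grow strictly, so $m\le|S|$. Let $h(Z)$ be the largest height of a tower over $Z$. Some ball equals $S$, so $h(Z)\ge5$. Also, $Z\subseteq Z'$ implies $h(Z)\ge h(Z')$.

Take a highest tower over $Z$ and delete its leading terms with $t_s=0$. Its first term is then $(B,t)$ with $t\ge1$. Replacing this term by $(\kappa B,t-1)$ gives another tower. We have shown:
\begin{equation}\label{eq:shift}
\text{for some ball $B\supseteq Z$, there is a tower of height $h(Z)-1$ whose first ball is $\kappa B$.}
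\end{equation}

{\bf II) Unions.} We claim that
\begin{equation}\label{eq:union}
Z\cap Z'\ne\emptyset\quad\Longrightarrow\quad h(Z\cup Z')\ge\min\{h(Z),h(Z')\}-1.
\end{equation}
Let $B$ and $B'$ be the balls given by \eqref{eq:shift} for $Z$ and $Z'$. They intersect, so by Lemma~\ref{lem:engulf} and symmetry we may assume $B'\subseteq\kappa B$. The tower that starts with $\kappa B$ is then a tower over $Z\cup Z'$, which proves the claim.

{\bf III) Comparison with balls.} We claim that, for every ball $A$ that meets $Z$,
\begin{equation}\label{eq:compare}
Z\not\subseteq\kappa^6A\quad\Longrightarrow\quad h(A)\ge h(Z)+4.
\end{equation}
Let $B\supseteq Z$ be given by \eqref{eq:shift}. It meets $\kappa^5A$ and is not contained in $\kappa^6A$. Lemma~\ref{lem:engulf} therefore gives $\kappa^5A\subseteq\kappa B$. The inclusion is strict, because $Z$ is contained in $\kappa B$ but not in $\kappa^5A$. Putting $(A,5)$ in front of the tower in \eqref{eq:shift} gives a tower over $A$ of height $h(Z)+4$.

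{\bf IV) The metric.} Define $\sigma(a,b)=2^{-h(\{a,b\})}$ for distinct sites, and $\sigma(a,a)=0$. By \eqref{eq:union} and the monotonicity of $h$,
\[
\sigma(a,a')\le2\max\{\sigma(a,b),\sigma(b,a')\}.
\]
Lemma~\ref{lem:frink} provides a metric $\rho$ on $S$ with $\sigma/4\le\rho\le\sigma$. Map each client $j$ to a site $o$ that minimizes $c_{oj}$.

Suppose that $\rho(o,a)\le3\rho(o,b)$. If $a=o$, then $c_{aj}\le c_{bj}$. Otherwise $b\ne o$ as well, and $\sigma(o,a)\le12\,\sigma(o,b)$. Since $h$ takes integer values, $h(\{o,b\})\le h(\{o,a\})+3$. The ball $A=B_j(c_{bj})$ contains $o$ and $b$, so
\[
h(A)\le h(\{o,b\})\le h(\{o,a\})+3.
\]
Applying \eqref{eq:compare} with $Z=\{o,a\}$ gives $a\in\kappa^6A$, that is, $c_{aj}\le\kappa^6c_{bj}$.
\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal C$ be any family of access cost matrices, and consider all instances of $\DP(c)$ with $c\in\mathcal C$. The following are equivalent.
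\begin{enumerate}
\item[(a)] $\sup_{c\in\mathcal C}\kappa(c)<\infty$.
\item[(b)] For some $L$, every $c\in\mathcal C$ is $L$-controlled by a metric.
\item[(c)] The integrality gap of \eqref{eq:lp} is bounded on these instances.
\item[(d)] For some $\gamma$, each of these instances has a $\gamma$-equilibrium.
\end{enumerate}
If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to
\begin{enumerate}
\item[(e)] These instances admit a polynomial-time constant-factor approximation.
\end{enumerate}
If every matrix of $\mathcal C$ is symmetric with zero diagonal, then (a)--(d) are also equivalent to
\begin{enumerate}
\item[(f)] For some $\tau\ge1$, every $c\in\mathcal C$ satisfies $c_{aa'}\le\tau\max\{c_{ab},c_{ba'}\}$ for all $a,b,a'$.
\end{enumerate}
Moreover, the instances can be solved exactly in polynomial time if the balls of every $c\in\mathcal C$ are laminar. Otherwise they admit no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
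\end{theorem}
\begin{proof}
Theorem~\ref{thm:metric} shows that (a) and (b) are equivalent. Theorems~\ref{thm:approx} and~\ref{thm:auction} show that (a) implies (c), (d), and (e). If (a) fails, then Theorem~\ref{thm:gap} refutes (c) and (d), and Theorem~\ref{thm:hard} refutes (e). The last two sentences follow from Theorems~\ref{thm:approx} and~\ref{thm:hard}, since laminarity means $\kappa=1$.

For (f), take $j=a$ and $j'=a'$ in \eqref{eq:kappa}. This gives the relaxed triangle inequality with $\tau=\kappa(c)$. Conversely, assume that inequality. By symmetry, assume also that $r=\max\{c_{aj},c_{bj}\}\ge\max\{c_{a'j'},c_{bj'}\}$. Then $c_{a'b}\le\tau r$, and hence $c_{a'j}\le\tau^2r$. Thus $\kappa(c)\le\tau^2$.
\end{proof}

\section{Conclusions}

For unit-size resources and general placement costs, the engulfing constant of the access costs determines the approximability of data placement, the integrality gap of its relaxation, and the quality of its randomized price equilibria, each up to a constant in the exponent. Unless $\mathrm P=\mathrm{NP}$, the families that admit a constant factor are exactly those controlled by a metric.

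Three questions remain open. First, we have not found the optimal exponents: the largest integrality gap for a given $\kappa$ lies between $\kappa^2/9$ and $\kappa^3$, and our hardness bound is linear in $\kappa$. Second, our lower bounds use placement costs, so the classification may differ when these are all zero. Third, our algorithm solves a linear program, and we do not know whether local noisy updates like those of \cite{E22} can reach a $\kappa^{O(1)}$ guarantee in polynomial time.

\section*{Appendix I}

\begin{lemma}[Flow integrality and Carath\'eodory's theorem; see \cite{Schrijver}]\label{lem:flow}
In a directed network with unit capacities, every feasible rational source--sink flow is a convex combination of polynomially many feasible $0$--$1$ flows, possibly of different values. Such a combination can be found in polynomial time.
\end{lemma}

\begin{lemma}[Feige \cite{Feige}]\label{lem:sat}
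Consider CNF formulas in which every clause has three literals on distinct variables and every variable occurs in exactly five clauses. For some constant $\delta\in(0,1)$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.
\end{lemma}

\begin{lemma}[Frink \cite{Frink}; see {\cite[Theorem 1.2]{Schroeder}}]\label{lem:frink}
Let $\sigma:S\times S\to[0,\infty)$ be symmetric and vanish exactly on the diagonal. If $\sigma(a,a')\le2\max\{\sigma(a,b),\sigma(b,a')\}$ for all $a,b,a'$, then there is a metric $\rho$ on $S$ with $\sigma/4\le\rho\le\sigma$.
\end{lemma}

\end{document}
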